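# One Encoder, Many Gravities: Limits of Linear Latent Rollouts for a Bouncing Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Semigroup-JEPA passes gravity to its predictor but not to its encoder, and is analyzed through a model with linear latent dynamics. We determine how well that linear model can work for an elastically bouncing ball, with gravity in $[1,2]$ and states drawn from an explicit stationary ensemble. The encoder may be any near-isotropic map into $\mathbb R^d$ of norm $O(\sqrt d)$, and the predictor may be refitted at every gravity. For large $d$ and a gravity band of width $\sigma$, the best fraction of latent variance predictable a time $t\ge1$ ahead has order $\min\{1,(\sigma t)^{-1}+(\sigma d)^{-1/2}\}$, up to a logarithm in the first term. At any fixed accuracy, the largest set of gravities that one encoder can serve has measure of order exactly $1/t+1/d$. For linear dynamics with a state of dimension $m\ge d$, which include linear predictors with history, the first term becomes $(m/(d\sigma T))^{1/2}$ over a uniformly weighted rollout of duration $T$, again up to a logarithm. The bounds concern the latent loss and do not apply to nonlinear predictors.

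## 1 Introduction

Semigroup-JEPA (SG-JEPA) [Liu et al., 2026] trains a world model on a narrow band of gravities and tests it on a wide one. One encoder serves every gravity, and the SIGReg penalty [Balestriero and LeCun, 2025] pushes its output toward an isotropic Gaussian. The accompanying theory bounds the error at a new gravity in terms of how well training covers that gravity and how close the representation is to being linearly closed. In free flight, height, velocity and a constant are exactly closed at every gravity. The objects in the experiments also bounce, which raises the following question.

> *Once the ball bounces, over how many gravities, and for how long, can one isotropic encoder remain linearly predictable?*

We answer it with lower bounds on the loss of every such encoder, and with explicit encoders that nearly attain them. The range of gravities that can be served shrinks like the reciprocal of the number of bounces, until it reaches the reciprocal of the latent width. A wider latent therefore does not help. Linear memory helps only at a square-root rate. Long rollouts charge to the loss almost all of the variance that describes where the ball is in its flight.

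**Related work.** Shared features with a parameter-dependent linear operator are the basis of parametric Koopman models [Guo et al., 2023; Haseli and Cortés]. The closest negative results are the following. Krishnan and Deka [2026] give two systems for which a parameter-dependent dictionary is exact and no shared dictionary of the same size is. Katayama and Susuki [2026] give a Lie-algebraic obstruction to exact shared embeddings. Hauser and Hölz [2025] bound the dimension needed to predict a single system. We know of no earlier rate that holds over all isotropic encoders, tracks the horizon, the width and the parameter range together, and has a matching construction. Appendix A credits the tools we use.

## 2 Problem Setting

### 2.1 Environment

The state is $x=(y,v)$, with height $y\ge0$ and vertical velocity $v$. The ball falls under gravity $g\in[1,2]$ and bounces elastically at $y=0$. Define its impact speed and its phase by
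$$u_g=\sqrt{v^2+2gy},\qquad \varphi_g=v/u_g\in[-1,1].$$
A bounce identifies the phases $-1$ and $1$. In time $t$, the flow keeps $u_g$ fixed and sends $\varphi_g$ to $\varphi_g-gt/u_g$ modulo 2.

**States.** Under $\mu_g$, the phase is uniform and $u_g$ is independent of it, with density $p(u)\propto u^2(1+u^2)^{-4}$. This distribution is stationary, and the expected number of bounces by time $t$ is of order $t$. Since $dy\,dv=(u_g^2/g)\,du_g\,d\varphi_g$, its density in $(y,v)$ is a fixed constant times $g(1+u_g^2)^{-4}$. Hence
$$\tfrac18\,\mu_{g'}\le\mu_g\le8\,\mu_{g'}\qquad\text{for all }g,g'\in[1,2].\tag{1}$$

**Gravities.** A distribution on $[1,2]$ is *$\sigma$-spread* if its density is at most $1/\sigma$, where $0<\sigma\le1$. The uniform distribution on any set of measure $\sigma$ is an example. We write $\mathbb E_g$ for the average over such a distribution. A *band* is an interval $[g_0,g_0+\sigma]\subset[1,2]$.

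### 2.2 Encoder and predictors

**Encoder.** An encoder is a measurable map $z$ from states to $\mathbb R^d$. It sees the whole state but not $g$. Fix $\kappa\ge8$ and let $\Sigma_g=\int zz^\top d\mu_g$. The encoder is *admissible* if
$$\kappa^{-1}I\preceq\Sigma_g\preceq\kappa I\ \text{ for all }g,\qquad \|z(x)\|^2\le\kappa d\ \text{ for all }x.$$
By (1), whitening on any training mixture of the $\mu_g$ implies the first condition. The second is the bounded-latent assumption of Liu et al. at the scale set by whitening. Appendix B.5 covers exactly Gaussian latents.

**Memoryless prediction.** With $x_0\sim\mu_g$, the predictable fraction of variance at time $t$ is
$$R^2(g,t)=1-\min_{A\in\mathbb R^{d\times d}}\frac{\mathbb E\|z(x_t)-Az(x_0)\|^2}{\operatorname{tr}\Sigma_g}.$$
The matrix is chosen separately for each $g$ and $t$. A bound on $R^2$ therefore limits every gravity-conditioned linear rollout, however it was trained.

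**Prediction with memory.** Frames are $\Delta\in(0,1]$ apart. A predictor has *order $m$* if its forecasts have the form
$$\hat z_h=B_h(g)\,s_g(x_0),\qquad h=1,\dots,K,$$
for arbitrary matrices $B_h(g)$ and an arbitrary $s_g\in L^2(\mu_g;\mathbb R^m)$. Past frames are functions of $(x_0,g)$, so a linear recursion on $H$ past latents has order $Hd$. The class also contains linear state-space models whose initial state is any nonlinear function of the context and of gravity.

For weights $w_h\ge0$ summing to one, the normalized rollout loss and the effective duration are
$$\ell(g)=\sum_{h=1}^Kw_h\frac{\mathbb E\|z(x_{h\Delta})-\hat z_h\|^2}{\operatorname{tr}\Sigma_g},\qquad T=\frac{\Delta}{\max_hw_h}.$$
Uniform weights give $T=K\Delta$. The SG-JEPA discount $\gamma\le1$ gives $T=\Delta\sum_{j<K}\gamma^j$.

### 2.3 The moving share

Let $\Pi_g$ average a function over the phase $\varphi_g$. The share of latent variance that depends on the phase is
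$$M(g)=\frac{\mathbb E\|z-\Pi_gz\|^2}{\operatorname{tr}\Sigma_g}.$$
In Theorem 3(a) only, the encoder and predictor may also see an *auxiliary state*, such as horizontal motion. This is any variable that is independent of $x$ and follows its own invertible measure-preserving flow. The operator $\Pi_g$ holds it fixed.

Throughout, $c$, $C$ and $d_0$ are positive constants that depend only on $\kappa$ and on any indicated parameter.

## 3 Main results

**A fixed horizon.**

**Theorem 1.**

(a) *For every admissible encoder, every $\sigma$-spread gravity distribution and every $t>0$,*
$$\mathbb E_gR^2(g,t)\le C\left(\frac{\log(2+\sigma t)}{\sigma t}+\frac1{\sqrt{\sigma d}}\right).$$

(b) *For every $d\ge d_0$ and every band of width $\sigma>0$, there is an admissible encoder such that, for all $g$ in the band and all $t\ge1$,*
$$R^2(g,t)\ge c\,\min\left\{1,\ \frac1{\sigma t}+\frac1{\sqrt{\sigma d}}\right\}.$$

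Liu et al. show that two horizons can rank representations in opposite orders. Here one encoder is within a logarithmic factor of optimal at all horizons $t\ge1$ simultaneously.

**How many gravities one encoder serves.** At a fixed accuracy the logarithm disappears.

**Theorem 2.** *Let $q\in(0,1)$, $t\ge1$ and $d\ge d_0(q)$. Then*
$$c_q\left(\frac1t+\frac1d\right)\le\sup_{z\text{ admissible}}\ \bigl|\{g\in[1,2]:R^2(g,t)\ge q\}\bigr|\le C_q\left(\frac1t+\frac1d\right),$$
*where $|\cdot|$ is Lebesgue measure.*

This bounds zero-shot transfer for every training procedure. It continues to hold if the predictor is refitted on unlimited data at the test gravity.

**Rollouts with memory.** Set $\beta=m/(d\sigma T)$. For a linear predictor with history $H$, this is $H/(\sigma T)$.

**Theorem 3.**

(a) *Suppose $\beta\le1$. For every admissible encoder, predictor of order $m$ and $\sigma$-spread gravity distribution, with or without an auxiliary state,*
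$$\mathbb E_g\ell(g)\ge\mathbb E_gM(g)-C\sqrt{\beta\log(e/\beta)}.$$
*Without an auxiliary state, also $\mathbb E_gM(g)\ge1-C/\sqrt{\sigma d}$.*

(b) *Suppose the weights are uniform, $m\ge d\ge d_0$ and $\beta\le1$. The encoder of Theorem 1(b) has a predictor of order $m$ such that, throughout its band,*
$$1-\ell(g)\ge c\,\min\left\{1,\ \sqrt\beta+\frac1{\sqrt{\sigma d}}\right\}.$$

(c) *Suppose the weights are uniform, $q\in(0,1)$, $T\ge1$ and $d\ge C_qT$. For every band of width $0\le\sigma\le c_q/T$, some admissible encoder and predictor of order $d$ have $\ell(g)\le1-q$ and $M(g)\ge q$ throughout the band.*

Without an auxiliary state, parts (a) and (b) determine the best predictable fraction up to the factor $\sqrt{\log(e/\beta)}$. Parts (a) and (c) locate a threshold at $\sigma T$ of order one when $m=d$. Below it, a sufficiently wide encoder can spend nearly all of its variance on the vertical motion and still have small loss. Above it, small loss forces the moving share to be small.

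> **Takeaway.** With linear latent dynamics and a memoryless predictor, an isotropic encoder can track the motion over a band of width $\sigma$ for about $1/\sigma$ bounces. Keeping a constant moving share predictable for a longer time $T$ requires a state of dimension at least of order $d\sigma T$.

## 4 Where Does the Limit Come From?

**The mechanism.** This paragraph is informal; the proofs are in Appendices B and C. Consider a feature with frequency $\tau$ across orbits and frequency $k$ along them. Orbits of different energies have different periods, so time $t$ changes $\tau$ by about $kt$. If the feature lies in the encoder's span at both ends of a rollout, then $|\tau|\gtrsim|k|t$ at one end. Its wavefronts there lie within an angle $1/t$ of the orbits. Changing gravity by $\sigma$ tilts the orbits by about $\sigma$, so this alignment holds for only a fraction $1/(\sigma t)$ of the band. Features with $k=0$ are functions of energy, and they account for the term $(\sigma d)^{-1/2}$.

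**Two ways around it.** An encoder that receives gravity avoids the limit: apply Theorem 3(c) with $\sigma=0$ at each $g$. A nonlinear predictor also avoids it, because an encoder that determines the state can then be predicted exactly.

**Coverage against closure.** Liu et al. write the one-step error as $\delta_t(g)+W\xi_{t+1}$. Here $W$ maps features to latents and $\xi_{t+1}$ is the residual of the linear feature dynamics. The systematic part satisfies
$$\|\delta_t(g)\|\le B_z\|E_A(g)\|_F+B_\phi\|C_W(g)\|_F,$$
where $E_A$ is the predictor error, $C_W$ is the closure operator, and $B_z,B_\phi$ bound the latent and feature vectors. Let $\epsilon_{\rm op}$ and $\epsilon_{\rm cl}$ be the root mean squares of the two matrix norms over training gravities. If all operators depend on gravity through a basis $\psi(g)$, they prove
$$\|\delta_t(g_\star)\|\le\sqrt{\mathcal L_{\rm law}(g_\star)}\,(B_z\epsilon_{\rm op}+B_\phi\epsilon_{\rm cl}),\qquad \mathcal L_{\rm law}(g_\star)=\psi(g_\star)^\top(\mathbb E_g\psi\psi^\top)^{-1}\psi(g_\star).\tag{2}$$
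Widening the training band improves the coverage factor. Theorem 1 puts a price on doing so.

**Corollary 4.** *Let the training gravity be uniform on a band of width $\sigma$ and midpoint $\bar g$, and let $z$ be admissible with $d\ge C/\sigma$. Then every linear predictor satisfies*
$$\mathbb E_g\,\mathbb E\|z(x_\Delta)-\widehat A(g)z(x_0)\|^2\ge c\,\sigma^2\Delta^2d.$$
*If the span of $\psi$ contains $1$ and $g$, then with $\epsilon_\xi^2=\mathbb E_g\mathbb E\|W\xi_{t+1}\|^2$,*
$$\sqrt{\mathcal L_{\rm law}(g_\star)}\,(B_z\epsilon_{\rm op}+B_\phi\epsilon_{\rm cl}+\epsilon_\xi)\ge c\,\Delta\sqrt d\,|g_\star-\bar g|.$$

> **Takeaway.** Once the residual is counted, the right-hand side of (2) has a floor that is the same for every band of width at least $C/d$.

## 5 Conclusion

For the bouncing ball, the linear model behind SG-JEPA has a definite capacity for physical laws: one isotropic encoder serves a set of gravities of measure $\Theta(1/t+1/d)$. Within this model, broad transfer over long horizons cannot come from better encoder training alone.

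**Limitations.** The results use one state ensemble and elastic contact. They concern shares of latent variance, so they do not exclude accurate physical readout from a few coordinates. The GRU and selective state-space predictors in the SG-JEPA experiments are nonlinear, and the theorems make no claim about those networks. We do not know whether the logarithms in Theorems 1 and 3 are needed, and we do not claim that Corollary 4 is sharp. The matching encoders are centered and white at one gravity, but not Gaussian. The predictor in Theorem 3(b) uses the full order-$m$ class and need not be a linear recursion on past latents.

## A Additional related work

**What predictive objectives retain.** Klindt et al. [2026] bound the loss of Gaussian encoders of a Gaussian process and identify the minimizers. Sobal et al. [2022] show that JEPA objectives can favor slowly varying features. In our setting, the motion can be kept at small loss for any single gravity. It is sharing across gravities that makes it expensive.

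**Tools.** Lemma B.1 is an instance of the $L^2$ oscillatory integral estimate of Hörmander [1973]. Using an average over a parameter to suppress resonant frequencies is the idea behind velocity averaging [Golse et al., 1988]. The splitting in Theorem 1 follows the pattern of the averaging argument of Powers [1975]. Almost invariant finite-dimensional subspaces are the subject of Bekka [1990]. The rank count in Theorem 3 is a version of a lemma of Voiculescu [1995], which Hauser and Hölz [2025] apply to prediction. Giving gravity to the encoder is an instance of the design of Krishnan and Deka [2026].

## B Theory of prediction with a shared encoder

The proofs split an encoder into three parts.

- The conserved part is small on average over gravity (Lemma B.2).
- The part nearly aligned with the orbits is also small on average (Proposition B.3(b)).
- The remaining part decorrelates in time (Proposition B.3(a)).

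### B.1 Setup

Operators act coordinatewise. Write $\|f\|_g$ for the $L^2(\mu_g)$ norm, $\|f\|_\infty=\sup_x\|f(x)\|$, and $\eta(s)=\log(2+s)/s$. The function $\eta$ is decreasing. The operator $U^tf(x_0)=f(x_t)$ is unitary on $L^2(\mu_g)$ and commutes with the orthogonal projection $\Pi_g$.

**Bessel's inequality.** Suppose $\int ff^\top d\mu\preceq BI$ for some measure $\mu$. Then $\|\int fh\,d\mu\|^2\le B\|h\|^2_{L^2(\mu)}$ for every scalar $h$. Consequently, for every vector-valued $f'$ and every orthogonal projection $Q$ of rank at most $m$,
$$\Big\|\int f'f^\top d\mu\Big\|_F^2\le B\|f'\|^2_{L^2(\mu)},\qquad \|Qf\|^2_{L^2(\mu)}\le Bm.\tag{3}$$

**Changing gravity.** Put $a=\sqrt{\varphi_1^2+g(1-\varphi_1^2)}\in[1,\sqrt2]$ and $d\nu_g=\frac12\,d\log u_g\,d\varphi_g$. Then
$$u_g=au_1,\qquad\varphi_g=\varphi_1/a,\qquad d\nu_g=ga^{-3}\,d\nu_1.\tag{4}$$
Also $d\mu_g=\rho(u_g)\,d\nu_g$, where $\rho(u)=up(u)$.

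For $D\in2^{\mathbb Z}$, define the shell $X_D=\{D\le u_1<2D\}$ and the weight $\rho_D=\min\{D^3,D^{-5}\}$. On $[D/2,4D]$, the function $\rho$ is comparable to $\rho_D$. Its first three derivatives in $\log u$ are $O(\rho_D)$ there.

**Fourier modes.** For $\tau\in\mathbb R$ and $k\in\mathbb Z$, let
$$\hat f_g(\tau,k)=\int f\,e^{-i\tau\log u_g-i\pi k\varphi_g}\,d\nu_g.$$
Plancherel's identity reads $\|f\|_{L^2(\nu_g)}^2=\frac1{2\pi}\sum_k\int\|\hat f_g(\tau,k)\|^2d\tau$, and $\Pi_g$ keeps the modes with $k=0$.

Suppose $f$ is bounded, does not depend on $g$, and is supported in one shell. Set $F(\tau,\varphi_1)=\int fe^{-i\tau\log u_1}\,d\log u_1$. By (4) and the one-dimensional Plancherel identity,
$$\hat f_g(\tau,k)=\frac12\int_{-1}^1F(\tau,\varphi_1)\,ga^{-3}e^{-i\Phi}\,d\varphi_1,\qquad\Phi=\tau\log a+\frac{\pi k\varphi_1}a,\tag{5}$$
$$\int\|F(\tau,\varphi_1)\|^2d\tau\le2\pi\|f\|_\infty^2\qquad\text{for each }\varphi_1.\tag{6}$$
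Thus changing gravity does not mix different values of $\tau$.

### B.2 Averaging over gravity

**Lemma B.1 (Aligned modes are rarely occupied).** *There is an absolute constant $C_1\ge1$ with the following property. Let $0<\epsilon\le1$, and let $f$ be bounded and supported in $X_D\cap\{|\varphi_1|\ge\epsilon\}$. If $\tau\neq0$ and $C_1|k|\le\epsilon|\tau|$, then*
$$\mathbb E_g\|\hat f_g(\tau,k)\|^2\le\frac C{\sigma|\tau|}\int_{-1}^1\|F(\tau,\varphi_1)\|^2\frac{d\varphi_1}{|\varphi_1|}.$$

*Proof.* We have $\mathbb E_g\le\sigma^{-1}\int_1^2dg$ on nonnegative functions. It suffices to treat one coordinate of $f$ and the range $\varphi_1>0$, since reflection only changes the sign of $k$. Substituting $r=\varphi_1^2\in[\epsilon^2,1]$ in (5) gives
$$\hat f_g(\tau,k)=\int h(r)\,ga^{-3}e^{-i\Phi(g,r)}dr,\qquad h(r)=\frac{F(\tau,\sqrt r)}{4\sqrt r},\qquad a^2=r+g(1-r).$$
Extend this formula to $g\in[\frac12,3]$, where $a^2\in[\frac12,3]$. Direct differentiation gives
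$$\partial_r\partial_g\log a=-\frac1{2a^4}.$$
For $j=1,2,3$ we also have $|\partial_r\partial_g^j\log a|\le C$ and $|\partial_r\partial_g^j(\sqrt r/a)|\le C/\epsilon$. For large $C_1$, it follows that $\partial_r\partial_g\Phi$ has constant sign and modulus at least $|\tau|/36$, and that $|\partial_r\partial_g^j\Phi|\le C|\tau|$. Hence $\Psi(g)=\Phi(g,r)-\Phi(g,r')$ satisfies
$$|\Psi'|\ge\frac{|\tau||r-r'|}{36},\qquad|\Psi''|+|\Psi'''|\le C|\tau||r-r'|.$$

Choose a smooth $\chi_0\ge\mathbf 1_{[1,2]}$ supported in $(\frac12,3)$. Expanding $\int\chi_0(g)|\hat f_g(\tau,k)|^2dg$ gives a quadratic form in $h$. Two integrations by parts in $g$ bound its kernel by $C(1+|\tau||r-r'|)^{-2}$. By Schur's test, the form is at most $C|\tau|^{-1}\int|h|^2dr$. Finally, $\int|h|^2dr=\frac18\int_0^1|F|^2\,d\varphi_1/\varphi_1$. ∎

**Lemma B.2 (The conserved part).** *Every admissible encoder without an auxiliary state satisfies $\mathbb E_g\|\Pi_gz\|_g^2\le C\sqrt{d/\sigma}$.*

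*Proof.* For $D\in2^{\mathbb Z}$ and $\epsilon\in\{\frac12,\frac14,\dots\}$, let $f$ be the restriction of $z$ to $X_D\cap\{\epsilon\le|\varphi_1|<2\epsilon\}$. This set has $\nu_g$-measure at most $C\epsilon$, and $\int ff^\top d\nu_g\preceq C\rho_D^{-1}I$. Bessel's inequality therefore gives
$$\|\hat f_g(\tau,0)\|^2\le C\epsilon/\rho_D\qquad\text{for every }\tau.$$
For any $L>0$, Lemma B.1 and (6) give
$$\mathbb E_g\int_{|\tau|>L}\|\hat f_g(\tau,0)\|^2d\tau\le\frac{Cd}{\sigma L}.$$
The function $\Pi_gf$ is supported in $D\le u_g\le3D$. Using the first bound for $|\tau|\le L$ and the second for $|\tau|>L$,
$$\mathbb E_g\|\Pi_gf\|_g^2\le C\Big(\epsilon L+\frac{\rho_Dd}{\sigma L}\Big).$$
The best $L$ gives $C\sqrt{\epsilon\rho_Dd/\sigma}$. Sum the pieces by Minkowski's inequality, using $\sum_{D,\epsilon}(\epsilon\rho_D)^{1/4}<\infty$. ∎

### B.3 Splitting the moving part

**Proposition B.3.** *For each $V\ge1$ there are real linear operators $\mathcal T_g$ on $L^2(\mu_g)$ with the following properties, where $C$ is absolute.*

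(a) *$\|\mathcal T_g\|\le C$, and $\|\mathcal T_g^*U^t\mathcal T_g\|\le CV/t^2$ whenever $|t|\ge24V$.*

(b) *Every bounded $\mathbb R^d$-valued $f$ that does not depend on $g$ satisfies*
$$\mathbb E_g\|f-\Pi_gf-\mathcal T_gf\|_g^2\le C\eta(\sigma V)\|f\|_\infty^2.$$

*Both statements remain true with an auxiliary state.*

*Proof.* Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $[1,3]$ and supported in $[\frac12,4]$. Put $\chi_D=\chi(u_g/D)$ and $f_D=f\mathbf 1_{X_D}$. Let $T_D$ and $S_D$ be the Fourier projections in $L^2(\nu_g)$ onto
$$\{k\ne0,\ |\tau|\le V|k|/D\}\qquad\text{and}\qquad\{k\ne0,\ |\tau|>V|k|/D\},$$
respectively. Both sets are symmetric, so the projections preserve real functions. Define
$$\mathcal T_gf=\sum_{D\le\sqrt V}\chi_DT_Df_D.$$
Each state lies in the support of at most four $\chi_D$. Moreover,
$$\|\chi_Dh\|_g^2\le C\rho_D\|h\|^2_{L^2(\nu_g)},\qquad\rho_D\|f_D\|^2_{L^2(\nu_g)}\le C\|f_D\|_g^2.$$
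Together these give $\|\mathcal T_g\|\le C$.

*Decorrelation.* For scalar $f,f'$, expand $\langle U^t\mathcal T_gf,\mathcal T_gf'\rangle$ over pairs of shells. Only pairs with $\frac18\le D'/D\le8$ contribute. With $h=T_Df_D$ and $h'=T_{D'}f'_{D'}$, such a pair contributes
$$\frac1{4\pi^2}\sum_{k\ne0}\iint\hat h_g(\tau,k)\,\overline{\hat h'_g(\tau',k)}\,I_k(\tau,\tau')\,d\tau\,d\tau',$$
$$I_k(\tau,\tau')=\int\chi_D\chi_{D'}\,\rho\;e^{i(\tau-\tau')\log u-i\pi kgt/u}\,d\log u.$$
Here $|\tau-\tau'|\le9V|k|/D$ and $D/2\le u\le4D$. For $|t|\ge24V$, the derivative of the phase in $\log u$ has modulus at least
$$\frac{|k|}D\Big(\frac{\pi|t|}4-9V\Big)\ge\frac{2|kt|}{5D}.$$
Its higher derivatives are at most $4\pi|kt|/D$. Three integrations by parts give $|I_k|\le C\rho_D(D/|kt|)^3$.

The variables $\tau,\tau'$ range over intervals of length at most $16V|k|/D$. By Cauchy–Schwarz, the pair contributes at most
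$$\frac{CD^2V}{|t|^3}\|f_D\|_g\|f'_{D'}\|_g\le\frac{CV}{t^2}\|f_D\|_g\|f'_{D'}\|_g,$$
where we used $D^2\le V\le|t|$. Summing over pairs proves (a).

*The aligned part.* Both $f_D$ and $\Pi_gf_D$ are supported where $\chi_D=1$. Therefore
$$f-\Pi_gf-\mathcal T_gf=\sum_{D\le\sqrt V}\chi_DS_Df_D+(I-\Pi_g)\sum_{D>\sqrt V}f_D.$$
The last term has squared norm at most $CV^{-5/2}\|f\|_\infty^2\le C\eta(\sigma V)\|f\|_\infty^2$. For the other terms, put $s=\sigma V/D$. We claim that
$$\mathbb E_g\|S_Df_D\|^2_{L^2(\nu_g)}\le C\eta(s)\|f\|_\infty^2.$$
If $s\le C_1$, this follows from $\nu_g(X_D)\le C$. Otherwise set $\epsilon=C_1/s<1$. The part of $f_D$ with $|\varphi_1|<\epsilon$ contributes at most $C\epsilon\|f\|_\infty^2$.

For the remaining part, every mode kept by $S_D$ has $C_1|k|\le\epsilon\sigma|\tau|\le\epsilon|\tau|$, so Lemma B.1 applies. At most $2|\tau|D/V$ values of $k$ are kept for each $\tau$. By (6), this part contributes at most
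$$\frac{CD}{\sigma V}\int_{\epsilon\le|\varphi_1|\le1}\|f\|_\infty^2\frac{d\varphi_1}{|\varphi_1|}\le C\,\frac{\log s}{s}\,\|f\|_\infty^2.$$
This proves the claim. Since $\eta(\sigma V/D)\le\max\{1,D\}\,\eta(\sigma V)$ and $\sum_D\rho_D\max\{1,D\}<\infty$, summing over shells proves (b).

With an auxiliary state, apply $\mathcal T_g$ at each value of that state. The evolution becomes the tensor product of $U^t$ with a unitary operator, which preserves (a). Part (b) follows by integration over the auxiliary state. ∎

### B.4 Limits on the predictable variance

Write $z'=\mathcal T_gz$. By Proposition B.3(a), the matrices $\Gamma'(t)=\int(U^tz')z'^\top d\mu_g$ satisfy
$$\|\Gamma'(t)\|_2\le C\ \text{ for all }t,\qquad\|\Gamma'(t)\|_2\le CV/t^2\ \text{ for }|t|\ge24V.\tag{7}$$

*Proof of Theorem 1(a).* For $t<24$ the claim is trivial, since $\eta(\sigma t)\ge\eta(24)$. Otherwise take $V=t/24$. Let $\Gamma=\int(U^tz)z^\top d\mu_g$. Least squares gives
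$$R^2(g,t)=\frac{\|\Gamma\Sigma_g^{-1/2}\|_F^2}{\operatorname{tr}\Sigma_g}\le\frac{\kappa^2\|\Gamma\|_F^2}d.$$
Decompose
$$\Gamma=\Gamma'(t)+\int\bigl(U^t(z-z')\bigr)z^\top d\mu_g+\int(U^tz')(z-z')^\top d\mu_g.$$
By (3) and (7), $\|\Gamma\|_F^2\le Cd/t^2+C\|z-z'\|_g^2$. Lemma B.2 and Proposition B.3(b) give
$$\mathbb E_g\|z-z'\|_g^2\le C\sqrt{d/\sigma}+Cd\,\eta(\sigma t/24).$$
The inequalities $\eta(\sigma t/24)\le24\eta(\sigma t)$ and $t^{-2}\le C\eta(\sigma t)$ finish the proof. ∎

*Proof of the upper bound in Theorem 2.* Suppose the set has measure $\sigma>0$, and apply Theorem 1(a) to the uniform distribution on it. One of the two terms in that bound is at least $q/(2C)$. Hence $\sigma t\le C_q$ or $\sigma d\le C_q$. ∎

*Proof of Theorem 3(a).* The second statement is Lemma B.2. For the first, let $z^\circ=(I-\Pi_g)z$, and let $Q$ project onto the span of the coordinates of $(I-\Pi_g)s_g$. Applying $I-\Pi_g$ to the prediction error gives
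$$\begin{aligned}\|U^{h\Delta}z-B_hs_g\|_g^2&\ge\|z^\circ\|_g^2-\|QU^{h\Delta}z^\circ\|_g^2\\&\ge\|z^\circ\|_g^2-2\|QU^{h\Delta}z'\|_g^2-2\|z^\circ-z'\|_g^2.\end{aligned}$$

Stack $U^\Delta z',\dots,U^{K\Delta}z'$ into one vector. Its second-moment matrix has blocks $\Gamma'((h-h')\Delta)$. By (7) and $V\ge1\ge\Delta$, the norm of this matrix is at most
$$\sum_{j\in\mathbb Z}\|\Gamma'(j\Delta)\|_2\le CV/\Delta.$$
Since $Q$ has rank at most $m$, (3) gives $\sum_h\|QU^{h\Delta}z'\|_g^2\le CmV/\Delta$.

Now use $w_h\le\Delta/T$, $\operatorname{tr}\Sigma_g\ge d/\kappa$ and Proposition B.3(b). With $s=\sigma V$,
$$\mathbb E_g[M(g)-\ell(g)]\le C\Big(\frac{mV}{dT}+\eta(\sigma V)\Big)=C\bigl(\beta s+\eta(s)\bigr).$$
Choose $s=\sqrt{\log(e/\beta)/\beta}$. Then $V\ge s\ge1$ and $\log(2+s)\le2\log(e/\beta)$, which proves the claim. ∎

**A basis-free score.** Let $P$ project onto the span of the coordinates of $z$ in $L^2(\mu_g)$, and put $N(g,t)=\|PU^tP\|_{\rm HS}^2$. Let $\tilde\Gamma=\Sigma_g^{-1/2}\Gamma\Sigma_g^{-1/2}$ and $G=\tilde\Gamma\tilde\Gamma^\top$. Then $0\preceq G\preceq I$, $\operatorname{tr}G=N$, and $R^2=\operatorname{tr}(\Sigma_gG)/\operatorname{tr}\Sigma_g$. Consequently,
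$$R^2\ge\kappa^{-2}N/d,\qquad\kappa^{-2}(1-N/d)\le1-R^2\le\kappa^2(1-N/d).\tag{8}$$

*Proof of Corollary 4.* The quantity $\|(I-P)U^tP\|_{\rm HS}=\sqrt{d-N(g,t)}$ is subadditive in $t$. To see this, insert $P+(I-P)$ between the factors of $U^tU^{t'}$.

By Theorem 1(a) and (8), there is $C_2\ge1$ such that $\mathbb E_gN(g,t)\le d/2$ whenever $\sigma t\ge C_2$ and $\sigma d\ge C_2$. Take $h=\lceil C_2/(\sigma\Delta)\rceil$ and $t=h\Delta$. Then
$$\mathbb E_g[d-N(g,\Delta)]\ge\frac d{2h^2}\ge c\,\sigma^2\Delta^2d.$$
The first claim follows from (8).

By Minkowski's inequality, the root mean square one-step error is at most $B_z\epsilon_{\rm op}+B_\phi\epsilon_{\rm cl}+\epsilon_\xi$. By Cauchy–Schwarz, every $f$ in the span of $\psi$ has $f(g_\star)^2\le\mathcal L_{\rm law}(g_\star)\,\mathbb E_gf^2$. Taking $f(g)=g-\bar g$ gives $\mathcal L_{\rm law}(g_\star)\ge12(g_\star-\bar g)^2/\sigma^2$. Combining these two bounds with the first claim gives the second. ∎

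### B.5 Exactly Gaussian latents

Suppose $z\sim\mathcal N(0,I_d)$ under some mixture of the $\mu_g$, and put $\tilde z=z\,\mathbf 1\{\|z\|^2\le2d\}$. If $Y$ is chi-squared with $d$ degrees of freedom, then
$$\mathbb E[Y\mathbf 1\{Y>2d\}]\le2\,\mathbb E(Y-d)^2/d=4.$$
Hence $\|z-\tilde z\|_g^2\le32$ by (1). Lemma B.2 and (7) use only the upper bounds in admissibility, which $\tilde z$ satisfies. Repeat Section B.4 with $z'=\mathcal T_g\tilde z$. Theorem 1(a), the upper bound in Theorem 2 and the first claim of Corollary 4 are unchanged. The first inequality of Theorem 3(a) acquires an extra error $C/d$.

## C Encoders that attain the limits

### C.1 A trigonometric encoder

Fix a band $[g_0,g_0+\sigma]$, allowing $\sigma=0$, and let $g$ lie in it. Put $\zeta_g=\int_0^{u_g}p$ and $\theta_g=\varphi_g/2$. Under $\mu_g$ this pair is uniform on a torus, so the functions
$$e^g_{jk}=\exp\bigl(2\pi i(j\zeta_g+k\theta_g)\bigr)$$
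form an orthonormal basis. They evolve by $U^te^g_{jk}=e^{-i\pi kgt/u_g}e^g_{jk}$.

**Lemma C.1 (Frequency drift).** *For each $\alpha\in(0,\frac14]$ there is $\Lambda=\Lambda(\alpha)\ge1$ with the following property. For all $t\ge0$, the function $U^te^g_{jk}$ is within $\alpha$ in $L^2(\mu_g)$ of the span of the $e^{g_0}_{j'k'}$ with*
$$|j'-j|\le\Lambda(1+\sigma|j|+|k|t),\qquad|k'-k|\le\Lambda\sigma\bigl(1+|j|+|k|(1+t)\bigr).\tag{9}$$

*Proof.* Choose a smooth $\chi$ with values in $[0,1]$, compactly supported in $(0,1)$, with $\int_0^1(1-\chi)^2\le\alpha^2/4$. Multiplication by $\chi(\zeta_g)$ moves $U^te^g_{jk}$ by at most $\alpha/2$. In the coordinates $(\zeta,\theta)=(\zeta_{g_0},\theta_{g_0})$, the product equals $e^{g_0}_{jk}f$, where
$$f=\chi(\zeta_g)\exp\Big(2\pi i\Big[j(\zeta_g-\zeta)+k(\theta_g-\theta)-\frac{kgt}{2u_g}\Big]\Big).$$
As in (4), $u_g=au_{g_0}$ and $\theta_g=\theta/a$, now with $a^2=4\theta^2+(g/g_0)(1-4\theta^2)$.

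On the support of $f$, the speed $u_{g_0}$ stays in a compact subset of $(0,\infty)$ that depends only on $\alpha$. There the differences $\zeta_g-\zeta$, $\theta_g-\theta$ and $u_g-u_{g_0}$ are smooth and vanish for $g=g_0$. Their first derivatives in $(\zeta,\theta)$ are therefore $O_\alpha(\sigma)$. They also vanish at $\theta=\pm\frac12$, so $f$ is Lipschitz on the torus. Since $\theta_g$ does not depend on $\zeta$,
$$|\partial_\zeta f|\le C_\alpha(1+\sigma|j|+|k|t),\qquad|\partial_\theta f|\le C_\alpha\sigma\bigl(1+|j|+|k|(1+t)\bigr).$$
By Parseval's identity and Chebyshev's inequality, the Fourier coefficients outside (9) have total squared mass at most $C_\alpha^2/\Lambda^2$. Use (1) and take $\Lambda$ large. ∎

**The encoder.** Given an integer $0\le b\le\sqrt d$, let $J$ be the largest integer with $(2J+1)(2b+1)\le d$. For large $d$,
$$\frac d{5(b+1)}\le J\le\frac d{b+1},\qquad(2J+1)(2b+1)\ge(1-1/J)\,d.\tag{10}$$
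In particular $J\ge\sqrt d/10$.

Choose one index from each nonzero pair $\pm(j,k)$ in the box $|j|\le J$, $|k|\le b$. Take the real and imaginary parts of $\sqrt2\,e^{g_0}_{jk}$ as coordinates. Complete them to $d$ coordinates with further functions of the same form. This encoder is centered and white under $\mu_{g_0}$, and $\|z\|^2\le2d$. By (1) it is admissible.

Call $(j,k)$ *good at time $t$* if every integer pair in (9) lies in the box. It is then good at all earlier times too. Let $P^+$ project onto the span of the coordinates of $z$ and the constants. For a good pair, Lemma C.1 at times $0$ and $t$ gives $\|P^+U^tP^+e^g_{jk}\|_g\ge1-2\alpha$. The projection $P^+-P$ has rank at most one, so
$$N(g,t)\ge(1-2\alpha)^2\,\#\{\text{pairs good at time }t\}-2.\tag{11}$$

### C.2 Attaining the rates

*Proof of Theorem 1(b).* Take $\alpha=\frac14$, $b=\lfloor\sqrt{\sigma d}\rfloor$ and $c_1=1/(6\Lambda)$. Then $\sigma J\le b+1$ by (10), and $c_1J\ge1$ for large $d$. For $t\ge1$, consider the pairs with
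$$|j|\le c_1J,\qquad|k|\le c_1\min\{b+1,\ J/t\}.$$
The two radii in (9) are at most $3\Lambda c_1J=J/2$ and $4\Lambda c_1\sigma J\le\frac23(b+1)$. These pairs therefore have $|j'|\le J$ and $|k'|<b+1$ throughout (9), so they are good.

There are at least $cJ\max\{1,\min\{b+1,J/t\}\}$ of them. By (8), (10) and (11), for large $d$,
$$R^2(g,t)\ge c\max\Big\{\frac1{b+1},\ \min\Big\{1,\frac J{(b+1)t}\Big\}\Big\}.$$
If $\sigma d<1$, then $b=0$ and this is a constant. Otherwise $b+1\le2\sqrt{\sigma d}$ and $J/(b+1)\ge1/(20\sigma)$, which gives the stated rate. ∎

*Proof of Theorem 3(b).* Keep the same encoder, and choose each $B_h(g)$ by least squares. The pairs with $|j|\le c_1J$ and $k=0$ are good at all times. The choice $s_g=z$ therefore gives
$$1-\ell(g)\ge c\min\{1,(\sigma d)^{-1/2}\}.$$
It remains to attain $c\sqrt\beta$ when $\sigma d\ge1$. Let $k_0=\lfloor c_2\sqrt{m/T}\rfloor$ for a small constant $c_2\le c_1$. Since $m/T=\beta\sigma d$, we have $k_0\le c_2(b+1)$. If $k_0=0$, then $\sqrt\beta\le1/(c_2\sqrt{\sigma d})$, and the preceding bound suffices.

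Suppose $k_0\ge1$. Let the coordinates of $s_g$ be a real basis for the span of
$$\{e^g_{jk}:\ |k|\le k_0,\ |j|\le J+\Lambda(1+k_0T)\}.$$
The dimension is at most $C(k_0J+k_0^2T)\le Cc_2(d+m)$, which is at most $m$ for small $c_2$. Let $Q$ project onto this span.

Consider the pairs with $|j|\le c_1J$ and $|k|\le k_0$. At time $0$, their radii in (9) are at most $J/3$ and $(b+1)/2$, so they are good at time $0$. Lemma C.1, applied with reference gravity $g$ and width zero, also places $U^te^g_{jk}$ within $\frac14$ of the range of $Q$ for all $0\le t\le T$. Hence $\|QU^tP^+e^g_{jk}\|_g\ge\frac12$. Summing over these pairs gives $\|QU^tP\|_{\rm HS}^2\ge cJk_0$ for large $d$. Therefore
$$1-\ell(g)\ge\frac{cJk_0}d\ge\frac{ck_0}{b+1}\ge c\sqrt\beta.$$
The better of the two predictors proves the claim. ∎

### C.3 Attaining any fixed accuracy

*Proof of the lower bound in Theorem 2.* Fix a small $\alpha$, and then $\varepsilon>0$ small in terms of $\alpha$ and $\Lambda(\alpha)$. Take any band of width $\sigma\le\varepsilon^3(1/t+1/d)$, and set $b=\lfloor\varepsilon\sqrt{d/t}\rfloor$. We have $b(b+1)\le2\varepsilon^2d/t$ and $(b+1)^2\ge\max\{1,\varepsilon^2d/t\}$. With (10), these give
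$$bt\le10\varepsilon^2J,\qquad\sigma J\le2\varepsilon(b+1),\qquad\sigma\le2\varepsilon^3.$$
For every pair in the box, the radii in (9) are thus at most
$$\Lambda(1+12\varepsilon^2J)\le\alpha J\qquad\text{and}\qquad3\Lambda\sigma J\le\alpha(b+1),$$
provided $\varepsilon$ is small and $d\ge d_0(\alpha)$.

All pairs with $|j|\le(1-\alpha)J$ and $|k|<(1-\alpha)(b+1)$ are therefore good. Each of these two conditions excludes at most a fraction $2\alpha$ of the box. By (10), at least $(1-5\alpha)d$ pairs are good. Now (11) and (8) give
$$1-R^2(g,t')\le10\kappa^2\alpha$$
for all $g$ in the band and all $0\le t'\le t$. Choose $\alpha\le(1-q)/(10\kappa^2)$ and $\sigma=\varepsilon^3(1/t+1/d)$. ∎

*Proof of Theorem 3(c).* Use the preceding encoder with $t=T$, $s_g=z$ and least-squares $B_h(g)$. Then $\ell(g)\le10\kappa^2\alpha\le1-q$.

If $d\ge T/(\alpha\varepsilon)^2$, then $2b+1\ge1/\alpha$, so at most $\alpha d$ pairs in the box have $k=0$. Every other good pair satisfies $\Pi_ge^g_{jk}=0$ and $\|P^+e^g_{jk}\|_g\ge1-\alpha$. For large $d$, it follows that
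$$\|(I-\Pi_g)P\|^2_{\rm HS}\ge(1-\alpha)^2(1-6\alpha)d-1\ge(1-9\alpha)d.$$
Thus $\|\Pi_gP\|_{\rm HS}^2\le9\alpha d$, and $1-M(g)\le9\kappa^2\alpha\le1-q$. ∎
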